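# MINIMAX CLASSIFICATION OF AN ELLIPTICAL COMPONENT OBSERVED WITH ADMIXTURE, WITHOUT A CROSSING CONDITION

Claude

*Autonomous unpublished manuscript*

UDC 519.21

ABSTRACT. An unlabeled sample in $\mathbf R^d$ comes from a mixture of a known admixture and an unknown elliptical component with a smooth log-density and finite variance. On the line, an excess error of order $n^{-4/5}$ is known to be attainable when the weighted densities cross transversally at finitely many points. We find what is attainable without any such condition.

Let the admixture be Gaussian, with mean different from the centre of the main component, and assume two derivatives. At a generic centre and shape, the minimax excess error is of order $n^{-2/5}$, $n^{-3/5}$, $n^{-4/5}\log n$ and $n^{-4/5}$ for $d=1$, $2$, $3$ and $d\ge4$, respectively. We list all exceptional centres and shapes with their rates. For $d\ge2$, one classifier attains these rates without knowing the Euclidean parameters, and the minimax rate over the whole model is $n^{-3/5}$.

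For smooth non-Gaussian admixtures with Gaussian-type tails and nondegenerate critical points, the four generic rates remain upper bounds on average over the centre, provided the Euclidean parameters are known or $\sqrt n$-estimable.

## 1. SETTING OF THE PROBLEM

An object with feature vector $\xi\in\mathbf R^d$ comes from the main population (class 1) or from the admixture (class 0), and we have to decide which. The training data $\xi_1,\dots,\xi_n$ are independent unlabeled vectors with density

$$\psi(x)=pf(x-a)+(1-p)f_0(x),\qquad f(x)=\varphi(|V^{-1/2}x|).$$

The density $f_0=e^{-Q}$ is known. The generator $\varphi$ and the parameter $\theta=(p,a,V)$ are unknown, and $V$ is positive definite with $\det V=1$. For $d=1$, the density $f$ is simply symmetric, which is the model of Bordes, Delmas and Vandekerkhove [2] and of Sugakova [11].

Put $F(x)=pf(x-a)$, $F_0=(1-p)f_0$ and $H=F-F_0$. The Bayesian classifier is $g^B=I\{H>0\}$, and the error probability $L(g)$ of a classifier $g$ satisfies

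$$L(g)-L(g^B)=\int|H(x)|\,I\{g(x)\ne g^B(x)\}\,dx.\tag{1}$$

For $d=1$ and twice differentiable densities, the paper [11] finds the limit law of $n^{4/5}(L(\hat g)-L(g^B))$ for kernel classifiers $\hat g$. It assumes that $H$ has finitely many zeros, all simple and all in a known interval. This crossing condition restricts the unknown component. We ask how much of the rate survives without it.

In earlier work, fast rates rest on an assumption of this kind. Hall and Kang [5] assume transversal crossings for two labeled samples. Mammen and Tsybakov [8] and Audibert and Tsybakov [1] assume a margin condition. Without one, classification over smoothness classes is typically as hard as estimation (Yang [13]). Elliptical densities can be estimated at the one-dimensional rate (see Liebscher [7]), but the recent excess risk bounds of Feng and Zhuang [4] for elliptical mixtures still assume a margin condition.

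On the line, a symmetric density can copy the admixture on a whole interval. For $d\ge2$, however, $F$ is constant on each ellipsoid of a nested family, and $F_0$ is not. The model itself therefore enforces a margin condition, whose strength is set by the critical points of $f_0$ on these ellipsoids. To our knowledge, neither this effect nor the resulting rates have been described before. The one-dimensional bound is of the classical type [13] and is included for comparison.

Fix an integer $s\ge2$ and a large number $A$. The case considered in [11] is $s=2$. We use $c$ and $C$ for positive constants that may change from line to line.

(i) The class $\Phi$ consists of the positive even functions $\varphi\in C^s(\mathbf R)$ such that
$$|(\log\varphi)^{(j)}(r)|\le A(1+|r|),\quad 1\le j\le s,$$
$$\int\varphi(|y|)\,dy=1,\qquad\int|y|^2\varphi(|y|)\,dy\le A.$$

(ii) The set $\Theta$ consists of those $\theta$ for which
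$$A^{-1}\le p\le1-A^{-1},\qquad|a|\le A,\qquad|\nabla Q(a)|\ge A^{-1},\qquad\|V\|\le A.$$

(iii) The function $Q$ is infinitely differentiable, and its derivatives of each order $\ge2$ are bounded. Moreover $Q(x)\ge c|x|^2-C$, $|\nabla Q(x)|\to\infty$ as $|x|\to\infty$, and all critical points of $Q$ are nondegenerate.

Any Gaussian generator, and any Student generator with finite variance, belongs to $\Phi$ for large $A$. In the tails, (i) is stronger than the absolute bounds on derivatives used in [11]; in exchange, no interval containing the crossings is needed. It follows from (i) that $c\le\varphi\le C$ on each bounded interval, uniformly over $\Phi$.

A Gaussian admixture satisfies (iii), and an affine map makes it standard. Then $\nabla Q(a)=a$, so the third inequality in (ii) is a quantitative form of the assumption in [11] that the two components have different means.

**Lemma 1.1.** *Let $d\ge2$ and let $f_0$ be the standard Gaussian density. There is an estimator $\hat\theta$ with values in $\Theta$ such that*
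$$\sup_{\theta\in\Theta,\ \varphi\in\Phi}\mathbf E|\hat\theta-\theta|^2\le C/n.\tag{2}$$

This fails for $d=1$, where the model is not identifiable [2]. Indeed, for small $p$ the mixture $pf_0(x-a)+(1-p)f_0(x)$ also has the symmetric main component $\frac12(f_0(x-a)+f_0(x))$ with concentration $2p$.

## 2. CONSTRUCTION OF THE CLASSIFIER

Put
$$\delta_n=n^{-s/(2s+1)},\qquad\kappa=\frac1{4s+2},\qquad\text{so that}\quad\delta_n^2=n^{2\kappa-1}.$$
Compute an estimator $\hat\theta=(\hat p,\hat a,\hat V)\in\Theta$ from the first $n_1=\lfloor n/2\rfloor$ observations. For $x\ne\hat a$, let
$$\hat Tx=\hat V^{-1/2}(x-\hat a),\qquad\hat r=|\hat Tx|,\qquad\rho=\min(1,\hat r),$$
$$h=h(x)=\bigl(nf_0(x)\rho^{d-1}\bigr)^{-1/(2s+1)}.$$
Let $\sigma$ be the surface measure on the unit sphere (counting measure if $d=1$). Let $\Gamma_x$ be the set of unit vectors within distance $(1+\hat r)^{-1}$ of $\hat Tx/\hat r$. Given a kernel $K$, define
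$$W_x(z)=\frac{I\{\hat Tz/|\hat Tz|\in\Gamma_x\}}{h\,\sigma(\Gamma_x)\,|\hat Tz|^{d-1}}\,K\!\left(\frac{|\hat Tz|-\hat r}{h}\right),$$
$$\hat H(x)=\frac1{n-n_1}\sum_{j>n_1}W_x(\xi_j)-(1-\hat p)\left(\int W_xf_0+f_0(x)\right).$$

Thus we average over a thin piece of the estimated ellipsoid through $x$. Using the whole ellipsoid would bring in noise from places where $f_0$ is much larger than $f_0(x)$. The classifier is
$$\hat g_n(x)=\begin{cases}I\{\hat H(x)>0\}&\text{if }f_0(x)>n^{\kappa-1}\text{ and }h(x)\le1,\\1&\text{otherwise.}\end{cases}$$
It depends on $s$ and, through $\hat\theta$, on $A$.

## 3. MAIN RESULTS

Two more assumptions are needed.

(iv) The kernel $K$ is bounded and supported in $[0,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<s$.

(v) Either $\theta$ is known and $\hat\theta=\theta$, or $\hat\theta$ satisfies (2).

Put
$$\mathcal E(\hat g,\theta)=\sup_{\varphi\in\Phi}\bigl(\mathbf EL(\hat g)-L(g^B)\bigr),\qquad R_n(\theta)=\inf_{\hat g}\mathcal E(\hat g,\theta).$$
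In the infimum we allow classifiers that know $\theta$ and also the labels of the training sample. The relations $\asymp$ and the lower bounds below refer to $n\to\infty$.

For the standard Gaussian admixture and $d\ge2$, we divide the parameters with $a\ne0$ into three types.

* **Type I:** $d=2$, or $V=\lambda I_d+\beta aa^T$ with $\beta\ne0$.
* **Type II:** not of type I, and one of the following holds.
  * $d=3$ and $V\ne I_3$.
  * $d\ge4$ and, for some $\lambda$, the matrix $V-\lambda I_d$ is indefinite, has rank two, and has $a$ in its range.
* **Type III:** all remaining cases.

**Theorem 3.1.** *Let $d\ge2$, let $f_0$ be standard Gaussian, and let $\hat g_n$ use a kernel satisfying* (iv) *and the estimator of Lemma 1.1. For every $\theta$ with $0<p<1$ and $a\ne0$, there is $A_0$ such that, for $A\ge A_0$,*
$$R_n(\theta)\asymp\mathcal E(\hat g_n,\theta)\asymp\begin{cases}\delta_n^{3/2}&\text{for type I},\\\delta_n^2\log n&\text{for type II},\\\delta_n^2&\text{for type III}.\end{cases}$$

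The constants here depend on $\theta$. The next result is uniform.

**Theorem 3.2.** *For $d$, $f_0$ and $\hat g_n$ as in Theorem 3.1 and all sufficiently large $A$,*
$$\inf_{\hat g}\sup_{\theta\in\Theta}\mathcal E(\hat g,\theta)\asymp\sup_{\theta\in\Theta}\mathcal E(\hat g_n,\theta)\asymp\delta_n^{3/2}.$$

We now allow other admixtures.

**Theorem 3.3.** *Let conditions* (iii)–(v) *hold.*

*(a) Let $0<p<1$, $\nabla Q(a)\ne0$ and $A\ge A_0(\theta)$. If $d=1$, then $R_n(\theta)\asymp\mathcal E(\hat g_n,\theta)\asymp\delta_n$. If $d=2$, then $R_n(\theta)\ge c\delta_n^{3/2}$. If $d\ge3$, then $R_n(\theta)\ge c\delta_n^2$.*

*(b) Fix $A$, $p$ and $V$. The upper integral of $\mathcal E(\hat g_n,\theta)$ over $\{a:\theta\in\Theta\}$ is at most $C\delta_n^{3/2}$ for $d=2$, $C\delta_n^2\log n$ for $d=3$, and $C\delta_n^2$ for $d\ge4$. If $d\ge4$, then also $\mathcal E(\hat g_n,\theta)\le C(a)\delta_n^2$ for almost every such $a$.*

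For $s=2$ and the Gaussian admixture, the rates $R_n(\theta)$ are as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| generic $(a,V)$ | $n^{-2/5}$ | $n^{-3/5}$ | $n^{-4/5}\log n$ | $n^{-4/5}$ |
| spherical $f$ | $n^{-2/5}$ | $n^{-3/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| worst $(a,V)$ | $n^{-2/5}$ | $n^{-3/5}$ | $n^{-3/5}$ | $n^{-3/5}$ |

On the line, removing the crossing condition of [11] halves the exponent. From dimension four on, the full rate holds at almost every centre and shape with no such condition. In no dimension can $n^{-4/5}$ be improved over $\Phi$, even with labels. The worst shape is a natural one: it arises when a signal $a$ with a Gaussian random amplitude is added to white noise.

## 4. PROOFS OF THE RESULTS

The substitution $y=V^{-1/2}(x-a)$ preserves volume. Put $q(y)=Q(a+V^{1/2}y)$ and, for $\nu>0$,
$$M(t)=\sup_w\int e^{-\nu|y|^2}I\{|q(y)-w(|y|)|\le t\}\,dy,$$
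where $w$ runs over all Borel functions. This quantity does not involve $\varphi$. Adding constants to $w$ shows that $M(kt)\le2kM(t)$ for $k\ge1$.

Lemmas 4.1 and 4.2 reduce the theorems to volume estimates. They follow the scheme of [1], namely a pointwise exponential inequality and Assouad's cube. Lemmas 4.3–4.5 then bound $M$.

**Lemma 4.1.** *Under* (iii)–(v), *there are $\nu>0$ and $C$ such that, for all $\theta\in\Theta$,*
$$\mathcal E(\hat g_n,\theta)\le C\delta_n\bigl(M(\delta_n)+\delta_n\bigr).$$

*Proof of Lemma 4.1.* Write $\delta=\delta_n$, $\Delta=|\hat\theta-\theta|$ and $\tau=\delta+\Delta$, and let $n$ be large. By (2), the event $\Delta>n^{-\kappa}$ has probability at most $C\delta^2$. We therefore condition on the first $n_1$ observations and assume $\Delta\le n^{-\kappa}$.

Let $D=\{f_0>n^{\kappa-1}\}$. Outside $D$ we have $\hat g_n=1$, so the contribution to (1) is at most
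$$\int_{D^c}f_0\le n^{-(1-\kappa)^2}\int f_0^\kappa\le C\delta^2.$$
On $D$ we have $|x|\le C\sqrt{\log n}$. Below, $B$ denotes factors of the form $Ce^{C|x|}\ge1$. On $D$ they are $n^{o(1)}$.

*Step 1: the error at one point.* Let $x\in D$ and $h\le1$. The support of $W_x$ lies within a bounded distance of $x$, and
$$\int|W_x|\le C,\qquad\sup|W_x|\le\frac C{h\rho^{d-1}}=Cnh^{2s}f_0(x).$$
The gradients of $\log F$ and $\log F_0$ grow at most linearly. Hence $F\le BF(x)$ and $F_0\le BF_0(x)$ on this support.

Put $\tilde F(z)=p\varphi(|\hat Tz|)$. On the support of $W_x$ and at $x$,
$$|\log\tilde F-\log F|\le C\Delta(1+|x|)^2\le1.$$
Polar coordinates, Taylor's formula and (iv) give
$$\int W_x\tilde F=p\int K(t)\varphi(\hat r+ht)\,dt=\tilde F(x)+O\bigl(Bh^sF(x)\bigr).$$
The conditional mean of $\hat H(x)$ equals
$$\int W_xF-F_0(x)+(\hat p-p)\left(\int W_xf_0+f_0(x)\right).$$
Its bias is therefore at most $B(h^s+\Delta)\psi(x)$. The conditional variance is at most $Bh^{2s}f_0(x)\psi(x)$, and each of the independent summands is bounded by $Ch^{2s}f_0(x)$.

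Put $\eta=|H|/\psi\le1$ and $\varepsilon=B(h^s+\Delta)$, with $B$ large enough. If $\eta>\varepsilon$, then $h\le1$ and the bias is at most $|H|/2$. By Bernstein's inequality, the conditional probability $\pi(x)$ that $\hat g_n(x)\ne g^B(x)$ satisfies
$$\pi\le2\exp\left(-\frac{\eta^2\psi}{\varepsilon^2f_0}\right)\qquad\text{whenever }\eta>\varepsilon.\tag{3}$$
Also
$$\varepsilon\le\tau G,\qquad G=B\,(f_0\rho^{d-1})^{\kappa-1/2}\ge1.$$
Let $\ell=\log(F/F_0)$, so that $\eta=\tanh(|\ell|/2)$. It remains to bound $\int_D\psi\eta\pi$.

*Step 2: the region $|\ell|>1$.* Here $\eta>2/5$. If $\varepsilon\le2/5$, then (3) gives $\psi\pi\le C\varepsilon^2f_0$.

On $D\cap\{\hat r\ge1\}$ we have $h^{2s+1}\le n^{-\kappa}$, so $\varepsilon\to0$ uniformly there. Thus $\varepsilon>2/5$ forces $\hat r<1$, where $\psi\le Cf_0\le C\varepsilon^2f_0$.

The contribution of the region is consequently at most
$$C\tau^2\int G^2f_0\le\tau^2\int Bf_0^{2\kappa}\rho^{-(d-1)(1-2\kappa)}\le C\tau^2.$$

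*Step 3: the region $|\ell|\le1$.* Here $\psi\asymp f_0$ and $\eta\asymp|\ell|$. Use (3) if $\eta>\varepsilon$, and $\pi\le1$ otherwise. This gives
$$\psi\eta\pi\le Cf_0|\ell|\,e^{-c\ell^2/(\tau G)^2}\le C\tau f_0G^{2+2\kappa}\left(1+\frac{|\ell|}\tau\right)^{-1-2\kappa}.$$
The second inequality uses $ze^{-cz^2}\le C(1+z)^{-1-2\kappa}$ for $z\ge0$, together with $G\ge1$. Since $(2+2\kappa)(\frac12-\kappa)\le1-\kappa$, we have, for a small $\nu>0$,
$$f_0G^{2+2\kappa}\le Bf_0^\kappa\rho^{-(d-1)(1-\kappa)}\le Ce^{-\nu|y|^2}\rho^{-(d-1)(1-\kappa)}.$$

The function $\ell$ has the form $q(y)-w(|y|)$. Hence each slab $\{|\ell-k\tau|\le\tau\}$, $k\in\mathbf Z$, has measure at most $M(\tau)$ with respect to $e^{-\nu|y|^2}dy$. Summing over $k$ shows that, for fixed $r_0>0$, the set $\{\hat r>r_0\}$ contributes at most $C\tau M(\tau)$.

Let $e=\nabla Q(a)/|\nabla Q(a)|$. Since $\log\varphi$ is even, $|(\log\varphi)'(r)|\le C|r|$ near zero. For a small fixed $r_0$, it follows that $\partial_e\ell\ge1/(2A)$ on the convex set $\{\hat r\le r_0\}$. On each line parallel to $e$, the integral of $(1+|\ell|/\tau)^{-1-2\kappa}$ over this set is therefore at most $C\tau$.

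On such a line, $\rho\ge c|x'|$, where $x'\in\mathbf R^{d-1}$ is the component of $x-\hat a$ orthogonal to $e$. The function $|x'|^{-(d-1)(1-\kappa)}$ is locally integrable. So the set $\{\hat r\le r_0\}$ contributes at most $C\tau^2$.

Finally, $\tau M(\tau)\le2\tau^2M(\delta)/\delta$ and $\mathbf E\tau^2\le C\delta^2$. $\square$

**Lemma 4.2.** *Let* (iii) *hold, and let $m(t)$ be one of the functions $1$, $\sqrt t$, $t\log(1/t)$, $t$. Let $y_0\ne0$, and let $w$ be infinitely differentiable near $|y_0|$. Suppose that, for every small neighbourhood $U$ of $y_0$ and all small $t$,*
$$\operatorname{vol}\{y\in U:|q(y)-w(|y|)|\le t\}\ge c_U\,m(t).\tag{4}$$
*Then $R_n(\theta)\ge c\delta_nm(\delta_n)$ for all sufficiently large $A$.*

*Proof of Lemma 4.2.* Take a short interval $(r_1,r_2)\ni|y_0|$ with $r_1>0$, and put $\varphi_0=p^{-1}(1-p)e^{-w}$ on it. If the interval is short enough, $\varphi_0$ extends to a smooth positive even function that equals $e^{-r^2}$ for large $|r|$ and satisfies $\int\varphi_0(|y|)\,dy=1$.

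On the shell $r_1<|y|<r_2$, the function $H$ for this generator is $H_0=(1-p)(e^{-w}-e^{-q})$. Choose $U$ compactly contained in the shell. By (4), the set
$$Z=\{y\in U:|H_0(y)|\le\delta_n/2\}$$
has volume at least $c\,m(\delta_n)$.

Let $h=n^{-1/(2s+1)}$, and consider the cells $[t_i,t_i+h)\subset(r_1,r_2)$ of a grid with step $h$. Put
$$Z_i=Z\cap\{t_i+h/4\le|y|\le t_i+h/2\}.$$
For one of four shifts of the grid, $\sum_i\operatorname{vol}Z_i\ge\frac14\operatorname{vol}Z$.

Take $k\in C_c^\infty(0,1)$ with $\int k=0$ and $k=1$ on $[\frac14,\frac12]$. For signs $\alpha_i=\pm1$ and $r>0$, set
$$\varphi_\alpha(r)=\varphi_0(r)+\frac{\delta_n}p\left(\frac{r_2}r\right)^{d-1}\sum_i\alpha_i\,k\!\left(\frac{r-t_i}h\right),$$
and extend this function evenly. The perturbation preserves the total mass. Since $\delta_n=h^s$, its derivatives up to order $s$ are bounded. Hence $\varphi_\alpha\in\Phi$ for large $n$, if $A$ exceeds a constant independent of $n$.

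On $Z_i$, the function $H$ for $\varphi_\alpha$ has sign $\alpha_i$ and modulus at least $\delta_n/2$.

Changing one sign changes the law of a labeled observation by at most $C\delta_n^2h=C/n$ in $\chi^2$-divergence, hence also in Kullback divergence. Any test of $\alpha_i$ based on $n$ observations thus has sum of errors at least $\frac12e^{-C}$ [12, Lemma 2.6].

At each point of $Z_i$, the value of a classifier is such a test. Averaging (1) over $\alpha$ gives
$$R_n(\theta)\ge c\delta_n\sum_i\operatorname{vol}Z_i\ge c\delta_nm(\delta_n).\qquad\square$$

In the next two lemmas $f_0$ is standard Gaussian. Up to an additive constant,
$$q(y)=\tfrac12y^TVy+b\cdot y,\qquad b=V^{1/2}a.$$
An eigenspace of $V$ is orthogonal to $b$ exactly when it is orthogonal to $a$.

**Lemma 4.3.** *If $d\ge2$, then $M(t)\le C\sqrt t$ uniformly in $\theta\in\Theta$.*

*Proof of Lemma 4.3.* Use an eigenbasis of $V$ in which $|b_1|\ge|b|/\sqrt d\ge c$. Fix $y_3,\dots,y_d$, and take polar coordinates $(r,\phi)$ in the $(y_1,y_2)$-plane. Up to a function of $r$, the difference $q(y)-w(|y|)$ equals $rP(\phi)$, where
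$$P(\phi)=\tfrac14\gamma r\cos2\phi+b_1\cos\phi+b_2\sin\phi,\qquad\gamma=V_{11}-V_{22}.$$
Differentiation gives
$$P'\sin\phi+P''\cos\phi=-b_1-\gamma r\cos^3\phi,$$
$$P'\cos\phi-P''\sin\phi=b_2-\gamma r\sin^3\phi.$$
Put $N=|P'|+|P''|$ and $S=|b_1|^{2/3}+|b_2|^{2/3}\ge c$. Apply the inequality $\bigl||x|^{2/3}-|z|^{2/3}\bigr|\le|x-z|^{2/3}$ to both identities and add. We obtain $\bigl|S-|\gamma r|^{2/3}\bigr|\le2N^{2/3}$. Therefore
$$N\ge\mu(r):=c\,\bigl|1-(r/r_*)^{2/3}\bigr|^{3/2},\qquad r_*=S^{3/2}/|\gamma|\in(0,\infty].$$

Since $P$ is a trigonometric polynomial of degree at most two, the circle splits into boundedly many arcs on each of which $|P'|\ge\mu/2$ or $|P''|\ge\mu/2$. Thus $rP$ lies in a given interval of length $2t$ only on a set of angles of measure at most $C\sqrt{t/(r\mu)}$. Consequently
$$M(t)\le C\sqrt t\int_0^\infty r^{1/2}e^{-\nu r^2}\bigl|1-(r/r_*)^{2/3}\bigr|^{-3/4}dr.$$
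The last factor is bounded outside $[r_*/2,2r_*]$. That interval contributes at most $Cr_*^{3/2}e^{-\nu r_*^2/4}\le C$. $\square$

For the finer bounds we use Esseen's smoothing device. The Fejér kernel gives
$$I\{|z|\le t\}\le2t\int_{|v|\le1/t}(1-t|v|)\,e^{ivz}\,dv.$$
Integrating over each sphere, on which $w(|y|)$ is constant, yields
$$M(t)\le4t\int_0^{1/t}J(v)\,dv,\tag{5}$$
where
$$J(v)=\int_0^\infty r^{d-1}e^{-\nu r^2}\left|\int e^{ivq(r\omega)}\,d\sigma(\omega)\right|dr.$$

**Lemma 4.4.** *For $t\le1/2$, we have $M(t)\le Ct\log(1/t)$ for type II and $M(t)\le Ct$ for type III. The constant depends on $\theta$.*

*Proof of Lemma 4.4.* Here $d\ge3$. We distinguish three cases.

*Case 1: $d=3$ and $V=I_3$.* By Archimedes' theorem, $b\cdot\omega$ is uniformly distributed when $\omega$ is uniform on the sphere. Hence $M(t)\le Ct\int_0^\infty re^{-\nu r^2}dr$.

*Case 2: an eigenvalue $\lambda$ has an eigenspace $E\perp a$ of dimension $d'\ge2$.* Then $k=d-d'\ge2$, because $a\ne0$ and type I is excluded. Write $y=(z,y')\in E^\perp\times E$. Then
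$$q(y)=\tfrac\lambda2|y|^2+q_0(z),\tag{6}$$
where $q_0$ is a quadratic polynomial whose Hessian $(V-\lambda I_d)|_{E^\perp}$ is nonsingular.

In terms of $r=|y|$ and $z$, the volume element is
$$C(r^2-|z|^2)^{d'/2-1}r\,dr\,dz\le Cr^{d'-1}dr\,dz.$$
After an affine change of variables, $q_0=\sum_i\pm z_i^2+\text{const}$, and the ball $|z|\le r$ lies in a cube of side $R=C(1+r)$.

If two squares have the same sign, integrate over these two variables first. A slab $\{|q_0-\text{const}|\le t\}$ then has volume at most $CtR^{k-2}$ inside the cube, and so $M(t)\le Ct$.

Otherwise $k=2$ and the Hessian is indefinite, so $\theta$ is of type II. In suitable coordinates $q_0=z_1z_2+\text{const}$, and the slab has volume at most
$$C\int_0^R\min(R,t/z_1)\,dz_1\le Ct\log(R^2/t).$$
Integration in $r$ gives $M(t)\le Ct\log(1/t)$.

*Case 3: every eigenspace orthogonal to $a$ is one-dimensional.* By (5), it suffices to prove that
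$$J(v)\le Cv^{(1-d)/2},\qquad v\ge1.\tag{7}$$
Rescale $y$ so that $\nu=1/2$. This multiplies $V$ and $b$ by positive constants. Let $\lambda_j$ be the distinct eigenvalues, $d_j$ their multiplicities, and $b_j$ the projections of $b$ on the eigenspaces.

For a standard Gaussian vector $Y$, and with $u_j=u+v\lambda_j$,
$$\chi(u):=\mathbf Ee^{iu|Y|^2/2+ivq(Y)}=\prod_j\chi_j,\qquad\chi_j=(1-iu_j)^{-d_j/2}\exp\left(-\frac{v^2|b_j|^2}{2(1-iu_j)}\right).$$
Up to a constant factor, $J(v)$ equals $\|\chi\|_*$, the $L^1$-norm of the inverse Fourier transform of $\chi$. We use the Carlson–Beurling inequality
$$\|\chi\|_*\le C\|\chi\|_2^{1/2}\|\chi'\|_2^{1/2},\tag{8}$$
which follows from the Cauchy–Schwarz inequality and Plancherel's theorem.

Write $\langle u\rangle=(1+u^2)^{1/2}$. Choose $\epsilon>0$ smaller than a quarter of every gap between the $\lambda_j$. We claim that
$$|\chi_j|+|\chi_j'|\le C(v+|u|)^{-d_j/2}\qquad\text{if }b_j\ne0\text{ or }|u_j|\ge\epsilon v.\tag{9}$$
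For $b_j=0$ this is immediate. For $b_j\ne0$, the left side is at most
$$C\langle u_j\rangle^{-d_j/2}\left(1+\frac{v^2}{\langle u_j\rangle^2}\right)e^{-cv^2/\langle u_j\rangle^2}\le C(v+\langle u_j\rangle)^{-d_j/2},$$
which proves the claim.

For each $j$ with $b_j=0$, split off a piece of $\chi$ using a smooth cutoff at scale $v$ that equals one on $|u_j|\le\epsilon v$ and vanishes for $|u_j|\ge2\epsilon v$. These windows are disjoint. By (9), the remainder and its derivative are $O((v+|u|)^{-d/2})$. By (8), the remainder has norm at most $Cv^{(1-d)/2}$.

In the $j$th window we have $d_j=1$, and $|u_l|\ge2\epsilon v$ for $l\ne j$. Hence $|\chi|\le Cv^{(1-d)/2}\langle u_j\rangle^{-1/2}$. Moreover,
$$\frac{\chi'}\chi=\sum_l\left(\frac{id_l}{2(1-iu_l)}+\frac{iv^2|b_l|^2}{2(u_l+i)^2}\right)=is_j+O\left(\frac1{\langle u_j\rangle}+\frac{\langle u_j\rangle}v\right),$$
where
$$s_j=\sum_{l\ne j}\frac{|b_l|^2}{2(\lambda_l-\lambda_j)^2}.$$
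Since $s_j$ is real, multiplication by $e^{-is_ju}$ does not change $\|\cdot\|_*$.

After this multiplication, cut the $j$th piece smoothly into dyadic parts on which $\langle u_j\rangle\asymp2^k$, with $1\le2^k\le Cv$. The $k$th part has $L^2$-norm at most $Cv^{(1-d)/2}$. Its derivative has $L^2$-norm at most $Cv^{(1-d)/2}(2^{-k}+2^k/v)$. Finally,
$$\sum_{1\le2^k\le Cv}\bigl(2^{-k}+2^k/v\bigr)^{1/2}\le C,$$
so (8) gives (7). $\square$

**Lemma 4.5.** *Let $d\ge2$, let* (iii) *hold, and fix $V$. Then, for $v\ge0$,*
$$\int_{|a|\le A}J(v)\,da\le C(1+v)^{(1-d)/2}.$$

*Proof of Lemma 4.5.* After a linear substitution and a change of $A$, we may take $V=I_d$. We may also assume $v\ge1$.

Fix $r$ and put $R=1+r$. Let $\zeta$ be a smooth cutoff equal to one on a ball that contains $\{|x|\le A+r\}$ and the finitely many critical points of $Q$. Choose it with support in $\{|x|\le CR\}$ and with derivatives bounded independently of $r$. Put $\Psi=\zeta e^{ivQ}$.

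We first show that
$$|\hat\Psi(\xi)|\le CR^dv^{-d/2}\qquad\text{for }|\xi|\le cv.$$
Split off fixed small neighbourhoods of the critical points by a partition of unity. The method of stationary phase with the parameter $\xi/v$ [6, Theorem 7.7.6] bounds the contribution of each by $Cv^{-d/2}$. Elsewhere $|\nabla Q-\xi/v|\ge c$, and the higher derivatives of the phase are bounded. There, $d$ integrations by parts give the bound $CR^dv^{-d}$.

Using Plancherel's theorem for $|\xi|>cv$, we obtain
$$\int|\hat\Psi(\xi)|^2|\xi|^{1-d}\,d\xi\le CR^{2d}v^{1-d}.$$
Since $|\hat\sigma(\xi)|\le C|\xi|^{(1-d)/2}$ [10, Chapter VIII], it follows that
$$\int\left|\int\Psi(a+r\omega)\,d\sigma(\omega)\right|^2da\le CR^{2d}(rv)^{1-d}.$$
Apply the Cauchy–Schwarz inequality on $\{|a|\le A\}$ and integrate against $r^{d-1}e^{-\nu r^2}dr$. $\square$

*Proof of Lemma 1.1.* Let $\chi$ be the characteristic function of $\psi$, and let $\|\cdot\|$ be the $L^2$-norm on the unit ball. We first prove that any two members of the model satisfy
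$$|p-p'|+|a-a'|\le C\|\chi-\chi'\|.\tag{10}$$
As in [3], symmetry is used by taking an imaginary part:
$$\operatorname{Im}\bigl[e^{-it\cdot a'}(\chi-\chi')(t)\bigr]=p\hat f(t)\sin(t\cdot(a-a'))-(p'-p)e^{-|t|^2/2}\sin(t\cdot a').\tag{11}$$

If (10) fails, there are pairs for which $\|\chi-\chi'\|=o(\Delta)$, where $\Delta=|p-p'|+|a-a'|$. The bound on second moments gives tightness. Along a subsequence, the Euclidean parameters converge, and both $\hat f$ and $\hat f'$ converge locally uniformly. Each limit has the form $U(t^TVt)$, with $U$ continuous, $U(0)=1$ and $V$ positive definite. We keep the same letters for the limits.

Suppose first that $\Delta$ has a positive limit. Then (11) vanishes on the unit ball. Its linear term gives $a-a'=\beta a'$, where $\beta=(p'-p)/p\ne0$. Thus, near zero,
$$U(t^TVt)=e^{-|t|^2/2}G_\beta(t\cdot a'),\qquad G_\beta(z)=\frac{\beta\sin z}{\sin\beta z}.\tag{12}$$
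If instead $\Delta\to0$, divide (11) by $\Delta$ and pass to a further subsequence. The same argument gives (12) with $\beta=0$ and $G_0(z)=\sin z/z$.

Since $d\ge2$, we can restrict (12) to a line orthogonal to $a'$. This shows that $\log U$ is linear near zero. Hence $\log G_\beta$ is a quadratic polynomial near zero. Its coefficient of $z^4$ is $(\beta^4-1)/180$, and $\beta>-1$, so $\beta=1$.

We are therefore in the first case, with $p'=2p$. Exchanging the two members gives $p=2p'$, a contradiction. This proves (10).

Now choose a member of the model whose characteristic function minimizes the distance to the empirical one, $\chi_n$, up to $1/n$. A choice from a countable dense subset is measurable. Since $\mathbf E\|\chi_n-\chi\|^2\le C/n$, inequality (10) shows that its parameters $\hat p$ and $\hat a$ have mean squared error at most $C/n$.

To estimate $V$, let $v$ run over the coordinate vectors and their pairwise sums. We have
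$$\int|v\cdot x|f(x)\,dx=\mu\sqrt{v^TVv},\qquad\mu=\int|y_1|\varphi(|y|)\,dy\in[c,\sqrt A].$$
Estimate this quantity by
$$\frac1{\hat p}\left(\frac1n\sum_j|v\cdot(\xi_j-\hat a)|-(1-\hat p)\int|v\cdot(x-\hat a)|f_0(x)\,dx\right).$$
The expression in parentheses is Lipschitz in $\hat a$, and second moments are bounded. So the mean squared error is at most $C/n$.

Fit $(\hat\mu,\hat V)$ to these estimates by least squares over $0\le\hat\mu\le\sqrt A$ and the admissible matrices. By polarization,
$$\mathbf E\|\hat\mu^2\hat V-\mu^2V\|^2\le C/n.$$
Taking determinants and using $\mu\ge c$ gives the same bound for $\hat\mu^2-\mu^2$, and hence for $\hat V-V$. $\square$

*Proof of Theorem 3.3.* We verify (4) in three situations.

* In any dimension, take $y_0\ne0$ with $\nabla q(y_0)\ne0$, and $w\equiv q(y_0)$. Then (4) holds with $m(t)=t$.
* For $d=1$, take $y_0=1$ and $w(r)=q(r)$. Then (4) holds with $m=1$.
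* For $d=2$, the functions $r^{-1}(q(r\omega)-q(0))$ converge in $C^2$ to the nonzero linear function $\nabla q(0)\cdot\omega$ as $r\to0$. Hence $q$ has a nondegenerate maximum on each small circle. Let $w(r)$ be its value. The Morse lemma with a parameter gives local coordinates $(r,z)$ in which $q-w(r)=-z^2$. So (4) holds with $m(t)=\sqrt t$.

Lemma 4.2 gives the lower bounds in (a). The upper bound for $d=1$ follows from Lemma 4.1, since $M$ is bounded.

The integral bounds in (b) follow from Lemma 4.1, inequality (5) and Lemma 4.5. For $d\ge4$, Lemma 4.5 also shows that $\int_0^\infty J(v)\,dv<\infty$ for almost every $a$. For these $a$ we have $M(t)\le C(a)t$. $\square$

*Proof of Theorem 3.1.* The upper bounds follow from Lemmas 1.1, 4.1, 4.3 and 4.4. Theorem 3.3(a) gives the lower bounds for $d=2$ and for type III. Two situations remain.

*Type I with $d\ge3$, and type II with $d\ge4$.* Representation (6) holds, either with $k=1$ or with $k=2$ and an indefinite Hessian. Let $z_0$ be the critical point of $q_0$. Take $y_0=(z_0,y')$ with $y'\ne0$, and $w(r)=\lambda r^2/2+q_0(z_0)$. Then $q-w=q_0(z)-q_0(z_0)$. Thus (4) holds with $m(t)=\sqrt t$ in the first case and $m(t)=t\log(1/t)$ in the second.

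*Type II with $d=3$.* It suffices to find a nondegenerate saddle of $q$ on one sphere. Indeed, let $w(r)$ be the critical value of its continuation to nearby spheres. The Morse lemma with a parameter gives $q-w(r)=z_1z_2$, and so (4) holds with $m(t)=t\log(1/t)$.

Suppose that $V$ has three distinct eigenvalues. The middle eigenvector is a nondegenerate saddle of $\omega^TV\omega$ on the unit sphere. Since $r^{-2}q(r\omega)\to\frac12\omega^TV\omega$ in $C^2$ as $r\to\infty$, large spheres carry a nondegenerate saddle of $q$.

Otherwise, in a suitable basis,
$$V=\operatorname{diag}(\lambda,\lambda,\lambda+\beta),\qquad b=(b_1,0,b_3),\qquad\beta\ne0.$$
Here $b_1\ne0$, because type I is excluded. At the point
$$y=\bigl(b_1/\mu,\ 0,\ b_3/(\mu-\beta)\bigr)$$
we have $\nabla q=(\lambda+\mu)y$, so $y$ is critical on its sphere. The Hessian there is the restriction of $\operatorname{diag}(-\mu,-\mu,\beta-\mu)$ to $y^\perp$.

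In the basis $(0,1,0)$, $(-y_3,0,y_1)$, this Hessian is diagonal with entries
$$-\mu\qquad\text{and}\qquad(\beta-\mu)y_1^2-\mu y_3^2.$$
They have opposite signs when $\mu$ is small and has the sign of $\beta$. This is the required saddle, and Lemma 4.2 completes the proof. $\square$

*Proof of Theorem 3.2.* The bounds in Lemmas 1.1, 4.1 and 4.3 are uniform over $\Theta$, which gives the upper bound. For the lower bound, apply Theorem 3.1 to one fixed parameter of type I. $\square$
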